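# THE LIMITS OF COMBINING NUMERICAL LINEAR ALGEBRA WITH SIMULATION: A SHARP THRESHOLD FOR NEAREST-NEIGHBOR MARKOV CHAINS AND DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the guarantees of the COSIMLA method of Zheng, Infanger, and Glynn can be extended. We consider nearest-neighbor models on $\mathbb Z_+^d$ with rewards in $[0,1]$ and a known Foster–Lyapunov function that is a convex function of the largest coordinate. The answers depend on one explicit number $\gamma\in[0,1)$, which vanishes for quadratic Lyapunov functions and is positive for every higher power. When $\gamma>0$, no algorithm gives shrinking, asymptotically valid confidence intervals for all chains in the class. For two-action decision processes with $d\ge2$ and deterministic stationary policies, the minimax limiting error in computing the optimal average reward is exactly $\frac12(1-\sqrt{1-\gamma})/(1+\sqrt{1-\gamma})$. The minimax limiting regret in computing a policy is exactly $\gamma$. Truncation without simulation attains both values.

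## 1 INTRODUCTION

This paper studies what can be computed about the steady state of an infinite Markov model by inspecting finitely many of its transition probabilities. Numerical linear algebra inspects the rows of the transition matrix in a finite truncation set. Simulation inspects the rows met along random paths. The COSIMLA method of Zheng, Infanger, and Glynn (2022) does both: it solves a linear system on a "center" of the state space and simulates the excursions that leave it. Glynn and Zheng (2023) extend the method to general regeneration sets.

The main guarantee of COSIMLA is consistency for every positive recurrent chain. Two improvements suggest themselves. The first is to remove the second moment assumption that its confidence intervals require. The second, proposed at the end of the 2022 paper, is to extend the method to Markov decision processes with infinite state space. We show that neither is possible in general, for any algorithm.

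We work with the nearest-neighbor lattice models of that paper, with rewards in $[0,1]$. We assume that Foster's drift condition holds, under every action, for a known function of the largest coordinate with increments $1<\delta_1\le\delta_2\le\cdots$. Put
$$
\gamma_m=\prod_{k=1}^m\frac{\delta_k-1}{\delta_k+1},\qquad \gamma=\lim_{m\to\infty}\gamma_m,\qquad \mathcal E=\frac12\cdot\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},
$$
with $\gamma_0=1$. Thus $\gamma>0$ if and only if $\sum_k1/\delta_k<\infty$.

For chains, shrinking confidence intervals that are asymptotically valid throughout the class exist if and only if $\gamma=0$ (Theorem 1). For two-action decision processes with $d\ge2$ and deterministic stationary policies, we prove the following.

- The minimax limiting error for the optimal average reward is $\mathcal E$ (Theorem 2). So when $\gamma>0$ no consistent algorithm exists, although mean return times are bounded uniformly over policies and COSIMLA evaluates each policy consistently.
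- The minimax limiting regret of a computed policy is $\gamma$ (Theorem 3).
- The minimax error from reading order $m^d$ rows is about $\gamma_m/2$, with or without simulation (Theorem 4).

In Theorems 1–3, each algorithm fails on a single fixed model as its effort tends to infinity.

Earlier work on truncating decision processes gives sufficient conditions for particular schemes to converge; see Thomas and Stengos (1985) and Sennott (1999). The difficulty caused by mass escaping to infinity along a sequence of policies goes back at least to Fisher and Ross (1968). The Lyapunov condition of Hordijk (1974) excludes it through a further requirement beyond the drift inequality. Lu and Chen (2026) give nearly matching sample complexity bounds under geometric drift, with sampled transitions. We know of no earlier result that excludes every algorithm under Foster's condition or identifies the unavoidable error.

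Several of our tools are borrowed. Our upper bounds start from the Lyapunov truncation bounds of Infanger and Glynn (2022). That quadratic drift and bounded jumps give more than a first moment for return times is known; see Aspandiiarov, Iasnogorodski, and Menshikov (1996). Our diagonal arguments follow the pattern of Gold (1965). Related impossibility results for independent samples are due to Bahadur and Savage (1956) and Dembo and Peres (1994). Hiding a perturbation at a rarely inspected point is standard in information-based complexity; see Novak (1988).

Section 2 sets up the problem and derives a truncation bound. Section 3 treats confidence intervals, Section 4 optimal values, and Section 5 policies and finite budgets. Section 6 evaluates the constants in examples.

## 2 TRUNCATION BOUNDS FOR MARKOV CHAIN STATIONARY EXPECTATIONS

Suppose that $S=\mathbb Z_+^d$, and call $|x|=\max_i|x_i|$ the *level* of $x$. Put $v(k)=\delta_1+\cdots+\delta_k$, $v(0)=0$, and $K=1+\delta_1$. A function of the level is also regarded as a function on $S$. A transition matrix $P$ is *admissible* if $P(x,y)=0$ whenever $|y-x|>1$, and
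$$
\sum_yP(x,y)v(y)\le v(x)-1\qquad\text{for }x\ne0. \tag{1}
$$

Let $\tau=\inf\{n\ge1:X_n=0\}$, and let $T_m$ be the first time at level $m$. Foster's criterion gives $\mathbb E_x\tau\le v(x)$ for $x\neq0$, and hence $\mathbb E_0\tau\le K$; see Meyn and Tweedie (2009). So there is a unique stationary distribution $\pi$. For a reward $r:S\to[0,1]$, with $e\equiv1$,
$$
\pi r=\frac{\kappa(r)}{\kappa(e)},\qquad\text{where }\ \kappa(r)=\mathbb E_0\sum_{j<\tau}r(X_j).
$$

**Algorithms.** A *procedure* is given $d$, $v$, $r$, and a source of random numbers. It adaptively queries states $x$ and receives the exact row $P(x,\cdot)$, or the rows for both actions in a decision process. On every admissible model it must halt almost surely after finitely many queries. All other computation is free. An *algorithm* is a sequence of procedures indexed by $n$. A transition can be simulated with one query, so this covers truncation, simulation, and COSIMLA.

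The highest level queried is almost surely finite. This gives the following locality property.

**(L)** *For every procedure, model, and $\epsilon>0$, there is a level $h$ such that changing rows above level $h$ changes the law of the output by at most $\epsilon$ in total variation.*

**Three moves.** At a state of level $k\ge1$, let $p$ and $q$ be the probabilities of moving one level up and one level down. Condition (1) says that $q\delta_k-p\delta_{k+1}\ge1$. The allowed pairs $(p,q)$ form a triangle with the following vertices:
$$
\text{climb: }\ (p_k,q_k)=\Big(\frac{\delta_k-1}{\delta_k+\delta_{k+1}},\frac{\delta_{k+1}+1}{\delta_k+\delta_{k+1}}\Big),\qquad
\text{stall: }\ \Big(0,\frac1{\delta_k}\Big),\qquad \text{drop: }\ (0,1).
$$
Climbing and stalling give equality in (1). Define
$$
\eta_k=\frac{\delta_k+1}{\gamma_{k-1}}=\frac{\delta_k-1}{\gamma_k},\qquad w(m)=\sum_{k=1}^m\eta_k,\qquad g_k=\frac{\delta_k}{\eta_k},\qquad \beta_m=\frac{v(m)}{w(m)} .
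$$
Then $w(1)=K$ and $p_k\eta_{k+1}=q_k\eta_k$, so a climb leaves the mean of $w$ unchanged. Also $\gamma_k\le g_k\le\gamma_{k-1}$. For $j<m$, convexity of $v$ gives
$$
w(m)\ge\frac{v(m)-v(j)}{\gamma_j}\ge\frac{(1-j/m)\,v(m)}{\gamma_j}.
$$
Hence
$$
\gamma_m\le\beta_m\le\frac{\gamma_j}{1-j/m}. \tag{2}
$$
In particular, $g_m\to\gamma$ and $\beta_m\to\gamma$.

**The truncation bound.** Take the center $A=\{x:|x|<m\}$, and put
$$
\kappa_m(r)=\mathbb E_0\sum_{j<\tau\wedge T_m}r(X_j),\qquad b_m=v(m)\mathbb P_0(T_m<\tau),\qquad \bar\kappa_m=\kappa_m(e)+b_m .
$$
These quantities depend only on the $m^d$ rows in $A$, and they are obtained from the linear system that COSIMLA solves.

By (1), $(n\wedge\tau+v(X_{n\wedge\tau}):n\ge1)$ is a non-negative supermartingale. Its mean at time $\tau\wedge T_m$ is $\bar\kappa_m$. Monotone convergence and optional stopping give
$$
\kappa_m(r)\uparrow\kappa(r),\qquad \bar\kappa_m\ge\bar\kappa_{m+1}\ge\kappa(e). \tag{3}
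$$

Now consider $\phi=w-v$. It is non-decreasing, with $\phi(0)=0$ and $\phi(1)=1$. At a level $k\ge1$, its mean increment is linear in $(p,q)$. That increment equals $1$ for a climb and is at most $0$ for a stall or a drop. Hence $P\phi\le\phi+1$ on all of $S$, and Dynkin's formula gives $\phi(m)\mathbb P_0(T_m<\tau)\le\kappa_m(e)$. Equivalently,
$$
b_m\le\beta_m\bar\kappa_m. \tag{4}
$$

By (3), $\pi r\ge\kappa_m(r)/\bar\kappa_m$. The same inequality for $e-r$ gives $\pi r\le(\kappa_m(r)+b_m)/\bar\kappa_m$. So for every admissible $P$,
$$
\frac{\kappa_m(r)}{\bar\kappa_m}\le\pi r\le\frac{\kappa_m(r)}{\bar\kappa_m}+\beta_m. \tag{5}
$$

**Chains on rays.** A *ray* is a sequence of neighboring states with levels $0,1,2,\dots$. Our examples are built from birth-death chains along rays. In all of them, the origin moves to level $1$ with probability one, and states that the construction does not use drop to a fixed neighbor.

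Suppose that equality holds in (1) at all nonzero states that the chain can visit. Optional stopping gives, for $0<|x|<m$,
$$
\mathbb E_x(\tau\wedge T_m)=v(x)-v(m)\mathbb P_x(T_m<\tau),\qquad \mathbb E_0(\tau\wedge T_m)=K-b_m. \tag{6}
$$

For a birth-death chain with up and down probabilities $\tilde p_k,\tilde q_k$, put $c_k=\prod_{1\le i<k}\tilde p_i/\tilde q_i$. Detailed balance and the gambler's ruin formula give, when $c_k>0$,
$$
\kappa(1_{\{|x|=k\}})=\frac{c_k}{\tilde q_k},\qquad \mathbb P_0(T_k<\tau)=\Big(\sum_{i=1}^k\frac1{c_i}\Big)^{-1}. \tag{7}
$$

Suppose that the chain climbs at levels $1,\dots,k-1$. Then $c_i=K/\eta_i$ for $i\le k$. If it stalls at level $k$, then $\kappa(e)=K$ by (6), and by (7) an amount $Kg_k$ of this time is spent at level $k$. By (7), the time spent below $k$ does not depend on the moves at levels $k$ and above. Hence, whatever those moves are,
$$
\mathbb P_0(T_k<\tau)=\frac K{w(k)},\qquad \kappa(1_{\{|x|<k\}})=K(1-g_k). \tag{8}
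$$
Using $g_k(1-1/\delta_k)=\gamma_k$, we conclude that
$$
\kappa(e)=\begin{cases}K&\text{if the lowest move other than a climb is a stall},\\ K(1-\gamma_k)&\text{if it is a drop at level }k,\\ K(1-\gamma)&\text{if the chain climbs at every level}.\end{cases} \tag{9}
$$
Thus a single stall, however remote, adds $K\gamma$ to the mean cycle length of the climbing chain. All of our lower bounds come from this effect.

## 3 LIMITS FOR MARKOV CHAIN CONFIDENCE INTERVALS

If $\gamma=0$, then (5) provides shrinking intervals that always contain $\pi r$. Suppose now that $\gamma>0$, so that $\delta_k\to\infty$. Take $r=1_{\{0\}}$, for which $\pi r=1/\kappa(e)$. Consider an algorithm returning intervals $I_n$ whose lengths tend to zero in probability for each admissible $P$. We construct a chain on which it fails.

Fix a ray. Call an admissible birth-death chain on it *regular* if all its up probabilities are positive and it climbs at all but finitely many levels. Such a chain has $c_k=\lambda K/\eta_k$ for all large $k$, for some $\lambda>0$. By (7), $b_m\to\rho$, where $\rho=\lambda K\gamma>0$. So the intervals $[\kappa_m(e),\bar\kappa_m]$ decrease to $[\kappa(e),\kappa(e)+\rho]$, which we call the *window* of the chain.

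We claim that changing one row, at an arbitrarily high level, can produce a regular chain whose window lies in the interior of any prescribed non-degenerate subinterval of the old window.

To see this, choose $a,a'>0$ with $a+a'\le1$. At a high level $k$, use
$$
q=\frac1{a\delta_k},\qquad p=a'q\,\frac{p_k}{q_k}.
$$
Since $p_k/q_k<\delta_k/\delta_{k+1}\le1$, we have $q\delta_k-p\delta_{k+1}\ge(1-a')/a\ge1$, and $p+q\le1$ for large $k$. So the new chain is regular, with $\lambda$ replaced by $a'\lambda$.

By (7), the time per cycle below level $k$ is unchanged, and the time above $k$ is multiplied by $a'$. The time at level $k$ becomes $a\lambda Kg_k$, which tends to $a\rho$. As $k\to\infty$, the new window therefore converges to
$$
[\kappa(e)+a\rho,\ \kappa(e)+(a+a')\rho].
$$
A suitable choice of $a$ and $a'$ proves the claim.

We now define regular chains $P^{(1)},P^{(2)},\dots$, starting from the chain that always climbs. Given $P^{(i)}$, choose $i$ disjoint non-degenerate closed intervals in its window. For such an interval $J$, write $J^{-1}=\{1/t:t\in J\}$.

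Take $n_i\ge i$ so large that, under $P^{(i)}$, the interval $I_{n_i}$ meets more than one of the sets $J^{-1}$ with probability at most $1/i$. Then one of these sets, say $J_i^{-1}$, is met with probability at most $2/i$. Apply (L) to this procedure with $\epsilon=1/i$, obtaining a level $h$.

Use the claim at a level above $h$ to obtain $P^{(i+1)}$ with window in the interior of $J_i$. Choose $m$ above that level so that $[\kappa_m(e),\bar\kappa_m]\subseteq J_i$ for $P^{(i+1)}$, and make all later changes above level $m$.

Each row changes at most once, so the chains have an admissible limit $P$. It agrees with $P^{(i+1)}$ below level $m$, so (3) shows that its value $\pi r$ lies in $J_i^{-1}$. It also agrees with $P^{(i)}$ up to level $h$. Hence, under $P$, we have $\mathbb P(\pi r\in I_{n_i})\le3/i$ for every $i$. We have proved the following.

**Theorem 1** *Let $d\ge1$. If $\gamma=0$, the intervals (5) contain $\pi r$ for every admissible $P$ and every $r:S\to[0,1]$, and their lengths tend to zero. If $\gamma>0$, let $r=1_{\{0\}}$, and consider any algorithm whose intervals $I_n$ have lengths tending to zero in probability for every admissible $P$. Then some admissible birth-death chain, irreducible on its ray, satisfies*
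$$
\liminf_{n\to\infty}\mathbb P(\pi r\in I_n)=0 .
$$

**Remark 1** The COSIMLA intervals do shrink for every admissible chain. Their squared length is $O(n^{-2}\sum_{i\le n}V_i^2)$, where the excursion lengths $V_i$ are iid with finite mean, and this tends to zero almost surely. So their second moment assumption cannot simply be dropped, and no other construction of shrinking intervals avoids the problem.

## 4 LIMITS FOR MARKOV DECISION PROCESS OPTIMAL VALUES

A *decision model* consists of two admissible matrices $P_0,P_1$ and a reward $r:S\to[0,1]$. A *policy* is a map $f:S\to\{0,1\}$. It induces the admissible matrix with rows $P_{f(x)}(x,\cdot)$, whose stationary reward we denote by $\alpha(f)$. We wish to compute $\alpha^*=\sup_f\alpha(f)$. Put $s=\sqrt{1-\gamma}$, so that $2\mathcal E=(1-s)/(1+s)$.

**An algorithm with limiting error $\mathcal E$.** For the chain induced by $f$, put
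$$
u_m(f)=\frac{\kappa_m(r)}{\bar\kappa_m},\qquad \ell_m(f)=\frac{\kappa_m(e-r)}{\bar\kappa_m}.
$$
Both depend only on the restriction of $f$ to the center. So
$$
U_m=\max_fu_m(f),\qquad L_m=\min_f\ell_m(f),\qquad \xi_m=\max\{U_m,\,1-L_m/s^2\}
$$
can be computed from $m^d$ queries. By (5),
$$
U_m\le\alpha^*\le U_m+\beta_m. \tag{10}
$$
This alone gives a limiting error of $\gamma/2$. The second optimization, $L_m$, is what reduces it to $\mathcal E$.

By (3), $u_m(f)$ and $\ell_m(f)$ increase with $m$ to
$$
u(f)=\alpha(f)t(f),\qquad \ell(f)=(1-\alpha(f))t(f),
$$
where $t(f)=\kappa(e)/\lim_m\bar\kappa_m$. By (3) and (4), $s^2\le t(f)\le1$.

Clearly $U_m\uparrow\sup_fu(f)$. Also, $L_m$ increases to a limit $L\le\inf_f\ell(f)$. The sets $\{f:\ell_m(f)\le L\}$ are non-empty, closed, and decreasing in the compact space $\{0,1\}^S$. They therefore have a common point, so $L=\min_f\ell(f)$.

It follows that $\xi_m$ converges to
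$$
\xi=\max\Big\{\sup_fu(f),\ 1-\min_f\ell(f)/s^2\Big\}\in[0,1].
$$
Since $u(f)\le\alpha(f)$ and $1-\ell(f)/s^2\le\alpha(f)$, we have $\xi\le\alpha^*$. On the other hand, every policy satisfies $u(f)\le\xi$ and $\ell(f)\ge s^2(1-\xi)$. Therefore
$$
\alpha(f)=\frac{u(f)}{u(f)+\ell(f)}\le\frac{\xi}{\xi+s^2(1-\xi)}
=\xi+\frac{(1-s^2)\xi(1-\xi)}{\xi+s^2(1-\xi)}\le\xi+\frac{1-s}{1+s}.
$$
The last step uses the identity
$$
\xi+s^2(1-\xi)-(1+s)^2\xi(1-\xi)=\big((1+s)\xi-s\big)^2.
$$
Hence $\xi\le\alpha^*\le\xi+2\mathcal E$, and the estimator $\xi_m+\mathcal E$ has limiting error at most $\mathcal E$.

**A family on which no algorithm does better.** Assume that $\gamma>0$, since otherwise there is nothing to prove. We use the three rays
$$
G_k=(k,k-1),\qquad D_k=(k,k),\qquad R_k=(k-1,k)\qquad(k\ge1),
$$
with any further coordinates equal to zero. They meet only at the origin. Put $\theta=s/(1+s)=\frac12-\mathcal E$. Let $r(x)$ equal $1$, $\theta$, or $0$ according as $x_1>x_2$, $x_1=x_2$, or $x_1<x_2$.

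For a set $B$ of positive integers, define the model $M_B$ as follows.

- The origin moves to $D_1$.
- On $G$, the chain stalls at every level.
- On $R$, it stalls at levels in $B$ and climbs at all other levels.
- At $D_k$, action $0$ climbs along $D$. Action $1$ moves to $D_{k-1}$, $G_{k+1}$, and $R_{k+1}$ with probabilities $q_k$, $\theta p_k$, and $(1-\theta)p_k$.

All these moves are between neighbors, and away from the origin they give equality in (1).

By (6), $\mathbb E_{G_j}\tau=v(j)$. Write $\mathbb E_{R_j}\tau=v(j)-\Delta_jw(j)$. If $B$ is infinite, the chain started at $R_j$ stays below a fixed level, so (6) gives $\Delta_j=0$.

If $B$ is finite, put $k^*=\max(B\cup\{0\})$. For $k^*<j<m$, the chain started at $R_j$ reaches level $m$ before $\tau$ exactly when it reaches $m$ before $k^*$. This has probability $(w(j)-w(k^*))/(w(m)-w(k^*))$. Letting $m\to\infty$ in (6) gives
$$
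\Delta_j=\gamma\Big(1-\frac{w(k^*)}{w(j)}\Big),
$$
which tends to $\gamma$ as $j\to\infty$.

A policy that never uses action $1$ on $D_1,D_2,\dots$ has $\alpha(f)=\theta$. For any other policy, let $D_{j-1}$ be the lowest of these states at which it uses action $1$. By (8), a cycle reaches level $j$ with probability $K/w(j)$. It then enters $G_j$ with probability $\theta$ and $R_j$ otherwise, and it stays on that ray until $\tau$. By (6), $\mathbb E_0(\tau\wedge T_j)=K-Kv(j)/w(j)$, and the reward equals $\theta$ during that time. Hence
$$
\kappa(e)=K\big(1-(1-\theta)\Delta_j\big),\qquad \kappa(r)-\theta\kappa(e)=K\theta(1-\theta)\Delta_j ,
$$
so that
$$
\alpha(f)=\frac{\theta}{1-(1-\theta)\Delta_j}.
$$
Since $(1-\theta)\gamma=1-s$ and $\theta/s=\frac12+\mathcal E$, we obtain
$$
\alpha^*=\tfrac12-\mathcal E\quad\text{if $B$ is infinite},\qquad \alpha^*\ge\tfrac12+\mathcal E\quad\text{if $B$ is finite}. \tag{11}
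$$

Consider any algorithm with outputs $\hat\alpha_n$. Projecting them onto $[0,1]$ does not increase the error, so we may assume that they lie there. Suppose that $\limsup_n\mathbb E|\hat\alpha_n-\alpha^*|<\mathcal E$ for every finite $B$. By (11), each finite $B$ then has $\mathbb E\hat\alpha_n>\frac12$ for all large $n$.

Start with $B_1=\emptyset$. Given the finite set $B_i$, choose $n_i\ge i$ with $\mathbb E\hat\alpha_{n_i}>\frac12$ under $M_{B_i}$. By (L), this strict inequality survives all changes above some level $h_i$, which we take larger than every element of $B_i$. Put $B_{i+1}=B_i\cup\{h_i+1\}$.

The union $B$ of these sets is infinite and agrees with $B_i$ up to level $h_i$. Under $M_B$ we therefore have $\mathbb E\hat\alpha_{n_i}>\frac12=\alpha^*+\mathcal E$ for every $i$. This proves our main result.

**Theorem 2** *Let $d\ge2$. The deterministic estimator $\xi_m+\mathcal E$ has limiting error at most $\mathcal E$ on every decision model. Conversely, for every algorithm there is a decision model on which*
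$$
\limsup_{n\to\infty}\mathbb E|\hat\alpha_n-\alpha^*|\ \ge\ \mathcal E=\frac12\cdot\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}.
$$
*In particular, an algorithm that converges in probability to $\alpha^*$ on every decision model exists if and only if $\sum_k1/\delta_k=\infty$.*

**Remark 2** Requiring irreducibility does not help. Since $\delta_1>1$, there is an admissible $Q$ that gives positive probability to every neighbor. Modify the rows of $M_B$ at $x$ by using $Q(x,\cdot)$ with probability $\zeta_x>0$. Couple the original and modified chains until $Q$ is first used. Within a cycle this happens at $x$ with probability at most $K\zeta_x$, and each chain then has mean remaining cycle length at most $v(|x|+1)$. So $\kappa(r)$ and $\kappa(e)$ change by at most $K\sum_x\zeta_xv(|x|+1)$, uniformly in $B$ and $f$. For any $\epsilon>0$, small enough $\zeta_x$ therefore give the lower bound $\mathcal E-\epsilon$ on models in which every policy is irreducible on $S$.

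## 5 LIMITS FOR MARKOV DECISION PROCESS POLICIES AND FINITE BUDGETS

One might hope to find a good policy without computing $\alpha^*$, or to gain speed from simulation when $\gamma=0$. We address both possibilities with one construction, again for $d\ge2$.

**A tree of rays.** The first coordinate of each node of the tree will equal its level. Begin with the nodes $(k,0,\dots,0)$ for $0\le k\le d-1$. Suppose that at level $(d-1)2^i$ the remaining coordinates range over $\{0,\dots,2^i-1\}^{d-1}$.

Divide the next $(d-1)2^i$ levels into $d-1$ stretches of length $2^i$, one for each of these coordinates. During its stretch, a coordinate that starts at $y$ follows one of the two paths
$$
\min\{y+t,\,2y\}\qquad\text{or}\qquad\min\{y+t,\,2y+1\},\qquad 0\le t\le2^i,
$$
while the other $d-2$ stay fixed. The two paths separate once and end at $2y$ and $2y+1$. Paths from different starting nodes never meet.

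Repeating this for $i=0,1,\dots$ gives a tree in which each node has one or two children and every ray forks infinitely often. Level $k$ contains at least $(k/(2d))^{d-1}$ nodes.

In the models below, the chain moves between parents and children, and the action at a fork selects the child. A policy thus selects a ray, along which (8) and (9) apply.

**Policies.** An algorithm for policies specifies, for each $n$ and $x$, a procedure that returns $f_n(x)$. The procedures may share random numbers. This allows the action at each state to be computed on demand, with any finite amount of look-ahead.

By (5) and (10), a policy maximizing $u_m$ has regret $\alpha^*-\alpha(f)\le\beta_m$, whatever it does outside the center.

For the converse, assume that $\gamma>0$ and take $r=1_{\{|x|<k_0\}}$. Let the chain climb everywhere on the tree, except at a set of stalling nodes with levels at least $k_0$. By (8) and (9), a ray containing a stall earns $1-g_{k_0}$, and a ray without one earns $(1-g_{k_0})/(1-\gamma)$. The difference is
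$$
\gamma\cdot\frac{1-g_{k_0}}{1-\gamma},
$$
which exceeds $\gamma-\epsilon$ when $k_0$ is large.

We place the stalls in stages. At stage $n$ we choose a node $x_n$, and all other nodes at its level become stalls. Let $x_0$ be any node at level $k_0$.

For $n\ge1$, consider the model built through stage $n-1$. Choose a level $k$ at which $x_{n-1}$ has at least $2n$ descendants. The node at level $k$ on the ray selected by $f_n$ is determined by finitely many values of $f_n$, so it is the output of a procedure. One of those descendants, say $y$, is output with probability at most $1/(2n)$. Apply (L) to this procedure with tolerance $1/(2n)$, and let $x_n$ be a descendant of $y$ above the resulting level $h$.

The final model has exactly one ray without a stall, namely the ray through $x_0,x_1,\dots$. The policy $f_n$ selects it with probability at most $1/n$. We have therefore proved the following.

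**Theorem 3** *Let $d\ge2$. On every decision model, a policy maximizing $u_m$ has regret at most $\beta_m$, and $\beta_m\to\gamma$. Conversely, for every $\epsilon>0$ and every algorithm for policies, there is a decision model on which*
$$
\mathbb P\big(\alpha^*-\alpha(f_n)\ge\gamma-\epsilon\big)\ge1-\frac1n\qquad\text{for all }n\ge1 .
$$

**Finite budgets.** Fix $\epsilon\in(0,1)$ and put $m'=\lceil(1+1/\epsilon)m\rceil$. By (2) and (10), the estimator $U_{m'}+\beta_{m'}/2$ has error at most $(1+\epsilon)\gamma_m/2$. It makes $(m')^d$ queries.

For a lower bound, put $k_0=\lceil m/2\rceil$ and $r=1_{\{|x|\ge k_0\}}$. Let $M$ be the tree model that climbs below level $m$ and drops at all other levels. For a node $x$ with $k_0\le|x|\le m$, let $M_x$ differ from $M$ only by a stall at $x$. By (8) and (9), the optimal values of $M$ and $M_x$ are
$$
1-\frac{1-g_{k_0}}{1-\gamma_m}\qquad\text{and}\qquad g_{k_0},
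$$
respectively. Their difference is
$$
\Delta=\gamma_m\cdot\frac{1-g_{k_0}}{1-\gamma_m}.
$$
Since $g_{k_0}$ and $\gamma_m$ both tend to $\gamma<1$, we have $\Delta/\gamma_m\to1$.

There are at least $\frac12(4d)^{1-d}m^d$ choices of $x$. Suppose that a procedure makes at most $\frac\epsilon4(4d)^{1-d}m^d$ queries in expectation on $M$. Then some such $x$ is queried with probability at most $\epsilon/2$. With common random numbers, the outputs on $M$ and $M_x$ agree unless $x$ is queried. The two mean absolute errors therefore sum to at least $(1-\epsilon/2)\Delta$, which is at least $(1-\epsilon)\gamma_m$ for large $m$. This gives our last result.

**Theorem 4** *Let $d\ge2$ and $\epsilon\in(0,1)$, and let $m$ be sufficiently large. A deterministic procedure making at most $(2+1/\epsilon)^dm^d$ queries computes $\alpha^*$ to within $(1+\epsilon)\gamma_m/2$ on every decision model. Any procedure whose expected number of queries is at most $\frac\epsilon4(4d)^{1-d}m^d$ on every decision model has mean absolute error at least $(1-\epsilon)\gamma_m/2$ on some decision model.*

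**Remark 3** Theorem 4 counts queries and not arithmetic operations. Its lower bound applies in particular to the size of the center plus the number of simulated transitions.

## 6 NUMERICAL EXAMPLE

For $v(k)=ck^p$ with $c>1$ and $p\ge1$, we have $\gamma=0$ exactly when $p\le2$. Table 1 gives four cases in which the constants have closed forms.

Table 1: Minimax limiting error and regret for decision models with $d\ge2$.

| $\delta_k$ | Growth of $v$ | $\gamma_m$ | Error $\mathcal E$ | Regret $\gamma$ |
|---|---|---|---|---|
| $3$ | linear | $2^{-m}$ | $0$ | $0$ |
| $2k+1$ | quadratic | $1/(m+1)$ | $0$ | $0$ |
| $2(k+1)^2-1$ | cubic | $\frac{m+2}{2(m+1)}$ | $\frac{3-2\sqrt2}{2}\approx0.086$ | $0.5$ |
| $2(k+99)^2-1$ | cubic | $\frac{99(m+100)}{100(m+99)}$ | $\frac9{22}\approx0.409$ | $0.99$ |

In the second row, Theorem 4 shows that the minimax error with $N$ queries is of order $N^{-1/d}$. In the third row, every policy has mean return time to the origin at most $8$, and yet no algorithm is consistent. In the fourth row, unlimited computation improves only modestly on the guess $\frac12$, whose error never exceeds $0.5$.

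## 7 CONCLUSION

For nearest-neighbor models with rewards in $[0,1]$ and the drift condition (1), the series $\sum_k1/\delta_k$ decides how far the guarantees of COSIMLA extend. If it diverges, truncation already provides convergent error bounds, optimal values, and nearly optimal policies. If it converges, COSIMLA remains consistent for each chain, but no algorithm supplies valid shrinking confidence intervals for all chains. In that case, for $d\ge2$, no algorithm is consistent for all decision models either.

A consistent extension of COSIMLA to decision processes must therefore assume more than a common Foster–Lyapunov function, for example uniform integrability of the cycle lengths or special structure in the reward. We have not treated decision processes with $d=1$, unbounded rewards, or history-dependent policies.
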